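# Local edge-connectivity augmentation of a connected graph under a bipartition constraint, within an additive constant

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let $G$ be a connected graph with red and blue vertices, and let $r(u,v)$ be an arbitrary edge-connectivity requirement for each pair of vertices. We look for a smallest set of red–blue edges whose addition meets all requirements. Frank solved the problem without colors. Bang-Jensen, Gabow, Jordán, and Szigeti solved it for uniform requirements, where two subpartition bounds are exact up to one edge. For local requirements we show that these bounds can be off by a factor of $3/2$, because of parity barriers of Tutte type. We prove a red–blue version of Mader's splitting off theorem: the barriers and the trivial bound determine the maximum number of red–blue pairs up to an error of 20, and exactly when a barrier improves on the trivial bound by at least 20. We deduce an algorithm, polynomial in the size of $G$ and the largest requirement, that adds at most 30 edges more than the optimum.

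**Key words.** edge-connectivity augmentation, local edge-connectivity, splitting off, bipartition constraint

**AMS subject classifications.** 05C40, 05C70, 05C85

## 1. Introduction

Edge-connectivity augmentation has been extended in two directions: the requirement may vary from pair to pair, and the new edges may be restricted. This paper combines the two. Background can be found in the survey [14].

In the *global* problem a graph has to be made $k$-edge-connected, $k\ge2$, with as few new edges as possible. A new edge serves at most two members of a family of disjoint sets. Hence half the largest total deficiency of such a family, rounded up, is a lower bound $\alpha$. Watanabe and Nakamura [15] proved that it is attained.

In the *local* problem each pair $u,v$ has its own requirement $r(u,v)$. Frank [7] solved it by means of Mader's splitting off theorem [10]. For a connected graph the optimum is again $\alpha$.

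In the *partition constrained global* problem no new edge may lie inside a class of a given partition. The largest total deficiency of disjoint subsets of one class is then a second lower bound $\beta$. Bang-Jensen, Gabow, Jordán, and Szigeti [2] proved that the optimum is $\max\{\alpha,\beta\}$ or one more, and determined which. Bernáth, Grappe, and Szigeti extended this theorem, with a third bound, to hypergraphs [3] and to symmetric crossing supermodular functions [4]. Local requirements do not give crossing supermodular functions, so these results do not apply to them.

In fact the local problem behaves differently. Take $K_{2,2k}$ with red vertices $y,z$ and blue vertices $x_1,\dots,x_{2k}$. Require $r(y,z)=3k$ and $r(y,x_i)=3$ for all $i$. Then $\alpha=\beta=2k$, but $3k$ red–blue edges are needed (section 6.1). The reason is that a vertex $x_i$ of degree three carries only one path from $y$ to $z$. So two sets and the odd components between them form an obstruction, which we call a *barrier*.

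We prove that for a connected graph and two classes, barriers are the only missing obstruction, up to an absolute constant.

* **Splitting off (Theorem 18).** The maximum number of red–blue pairs in a complete splitting off is within 20 of the better of the trivial bound and the barrier bound. It equals the barrier bound if that bound is better by at least 20.
* **Augmentation (Theorem 28).** An augmentation by at most $OPT+30$ red–blue edges can be found in time polynomial in $|V|+|E|+\max r$.

We do not determine the optimum exactly, and we do not treat general partitions. Subdividing the monochromatic edges of Frank's solution gives a 2-approximation, but we know of no earlier result with an additive error independent of the instance. The closest work on the splitting off side is that of Szigeti [13], Bernáth and Király [5], and Lau and Yung [8], who study which pairs cannot be split off.

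As in [7], [2], and [4], we treat a degree specified version first (section 4) and choose the degrees afterwards (section 5). Several tools are borrowed. Contraction of tight sets goes back to [10]. Minimal sets of maximum deficiency are used as in [5] and [4, Lemma 22]. Barriers are computed by Mader's theorem on edge-disjoint paths [11]. Section 4.3 adapts the two-step exchange of jump systems [6], and Claim 20 is modeled on Gallai's lemma in matching theory. Section 6 contains applications, and section 7 discusses the running time.

## 2. Definitions

**Graphs and requirements.** Throughout, $G=(V,E)$ is a connected graph. Parallel edges are allowed, also among new edges, and loops are ignored. For $X,X'\subseteq V$, let $d(X)$ count the edges leaving $X$, let $d(X,X')$ count those between $X-X'$ and $X'-X$, and let $\bar d(X,X')$ count those between $X\cap X'$ and $V-(X\cup X')$.

The requirement $r$ is a symmetric nonnegative integer function on pairs of vertices, with maximum $r_{\max}$. A pair with $r(u,v)>0$ is a *demand*. A graph *meets* $r$ if any two vertices $u,v$ are joined by $r(u,v)$ edge-disjoint paths. Put
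$$R(X)=\max\{r(u,v):u\in X,\ v\notin X\},\qquad p=R-d,$$
with $R(\emptyset)=R(V)=0$. By Menger's theorem $G$ meets $r$ if and only if $p\le0$. Clearly $R(X\cup X')\le\max\{R(X),R(X')\}$. Frank [7] showed that any two sets satisfy at least one of
$$p(X)+p(X')\le p(X\cap X')+p(X\cup X')-2d(X,X'),\tag{1}$$
$$p(X)+p(X')\le p(X-X')+p(X'-X)-2\bar d(X,X').\tag{2}$$
Inequality (1) is equivalent to $R(X)+R(X')\le R(X\cap X')+R(X\cup X')$. It is also equivalent to (2) for $V-X$ and $X'$.

**Instances.** Let $S$ be a finite set of *ends*, each end $u$ being located at a vertex $\hat u$. A set $X$ *contains* $u$ if $\hat u\in X$. Let $m(X)$ be the number of ends in $X$, and let $s=m-p$. Inequalities (1) and (2) become
$$s(X)+s(X')\ge s(X\cap X')+s(X\cup X')+2d(X,X'),\tag{3}$$
$$s(X)+s(X')\ge s(X-X')+s(X'-X)+2\bar d(X,X')+2m(X\cap X').\tag{4}$$

A *coloring* is a set $N\subseteq S$. Its ends are *blue*, and those of $\bar N=S-N$ are *red*. We write $m_N(X)$ for the number of blue ends in $X$, and put $h(N)=\max\{|N|,|\bar N|\}$. To *flip* an end is to change its color.

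We call $I=(G,r,S,N)$ an *instance* if $|S|$ is even and $s\ge0$. A set is *tight* if $s(X)=0$ and *dangerous* if $s(X)\le1$. The instance is *reduced* if all nonempty tight sets are singletons. When a set is contracted, its ends move to the new vertex and requirements are merged by taking maxima.

**Splittings.** Let $F$ be a set of disjoint pairs of ends. We obtain $I+F$ by adding the edge $\hat u\hat v$ and deleting the ends $u,v$, for every $uv\in F$. This lowers $s(X)$ by twice the number of pairs inside $X$. If $I+F$ is an instance, then $F$ is a *splitting*. A single pair that forms a splitting is *admissible*. Thus a pair is admissible if and only if no dangerous set contains it. A splitting is *complete* if it covers $S$, and then $G+F$ meets $r$.

**Theorem 1** (Mader [10]). *Every splitting of an instance extends to a complete one.*

This is Mader's theorem applied to a new vertex that has one edge for each unpaired end. That vertex has even degree, and it meets no cut edge because $G$ is connected.

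A pair is *red*, *blue*, or *mixed* according to its ends. In a complete splitting $F$, the ends of red and blue pairs are *exposed*. If $F$ has $\mu$ mixed pairs, its *cost* is $c(F)=|S|-\mu$. So a mixed pair costs 1 and any other pair costs 2. Note that
$$F\text{ has }c(F)-|\bar N|\text{ exposed blue ends and }c(F)-|N|\text{ exposed red ends.}\tag{5}$$
Hence $c(F)\ge h(N)$ and $c(F)\equiv|N|\pmod2$. The minimum cost is $c(I)$, and complete splittings that attain it are *optimal*.

**Definition 2.** Let $F$ be a complete splitting, let $F^-$ consist of its red and mixed pairs, and let $p^-$ be the function $p$ of $G+F^-$. We call $F$ *blue-loose* if, whenever $p^-(X)>0$, one of $X$ and $V-X$ contains exactly one exposed end, and this end is blue. *Red-loose* is defined with the colors exchanged.

A blue-loose splitting has $p^-\le1$, since $I+F^-$ is an instance.

**Definition 3.** A *barrier* consists of disjoint sets $Y,Z$ and demands $yy'$, $zz'$, with $y\in Y$ and $z\in Z$, of one of three *kinds*:

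1. $y'=z$ and $z'=y$;
2. $y',z'\notin Y\cup Z$;
3. $y'\notin Y\cup Z$, $z'\in Y$, and $r(y,y')>r(z,z')$.

Its *type* is its kind together with $y,y',z,z'$. Its *special part* $D$ is the union, possibly empty, of the components of $G-Y-Z$ that contain $y'$ or $z'$. The other components are its *ordinary parts*.

An ordinary part $C$ is *odd* if $d(C)+m_N(C)$ is odd. The special part is *odd* if $d(D)+m_N(D)+r(y,y')+r(z,z')$ is odd. With $q$ the number of odd parts, the *value* of the barrier for $N$ is
$$r(y,y')+r(z,z')-d(Y)-d(Z)-m_N(Y\cup Z)+q.$$

Let $\operatorname{val}(N)$ be the largest value of a barrier, or $-\infty$ if there is no demand. It does not depend on the ends outside $N$. Finally, put
$$\ell(I)=\max\{h(N)+20,\ \operatorname{val}(N),\ \operatorname{val}(\bar N)\}.$$

**Observation 4.** *Every value has the parity of $|N|$. Removing an end from $N$ lowers a value by 1 if the end lies in an odd part, and raises it by 1 otherwise. Contracting a set does not increase $\operatorname{val}(N)$.*

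For the last statement, take the preimage of a barrier. Parts may fall into pieces, but every odd part yields an odd piece.

## 3. Preliminaries

### 3.1. Tight and dangerous sets

**Lemma 5.** *Contracting a nonempty tight set $T$ changes neither the family of splittings nor the maximum of $p$.*

*Proof.* Splittings clearly survive contraction. Let $F$ be a splitting of the contracted instance. No pair of $F$ lies inside $T$. So in $I+F$ we have $s(T)=0$ and $s\ge0$ on the subsets of $T$. We also have $s\ge0$ on sets that contain or avoid $T$. For any $X$, (3) or (4) applied to $X$ and $T$ now gives $s(X)\ge0$.

Subsets of $T$ have $p$-value at most $m(T)=p(T)$. So (1) or (2) gives $p(X)\le p(X\cup T)$ or $p(X)\le p(X-T)$. ∎

**Claim 6.** *If two disjoint sets $Q,Q'$ each contain an end and no edge joins them, then $Q\cup Q'$ is not dangerous.*

*Proof.* We may assume $R(Q\cup Q')\le R(Q)$. Since $G$ is connected, $s(Q\cup Q')\ge s(Q)+d(Q')+m(Q')\ge2$. ∎

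**Claim 7.** *Adding an edge to $G$ lowers $c(I)$ by at most 2.*

*Proof.* Let $F$ be optimal after the edge $e$ is added. In $I+F$ we have $s\ge-1$, and every set with $s=-1$ contains a vertex of $e$. By (3) and (4), the minimal such sets are disjoint, so there are at most two. Each contains a pair of $F$. Delete one pair from each, and extend the resulting splitting of $I$ by Theorem 1. ∎

### 3.2. Loose splittings

**Lemma 8.** *An optimal splitting $F$ with at least five exposed ends of each color is blue-loose or red-loose.*

*Proof.* After splitting off the mixed pairs of $F$, we may assume that all ends are exposed. By optimality and Theorem 1, every mixed pair lies in a dangerous set. So $M=\max p$ is positive. We first prove that, up to exchanging the colors,

(∗) there are disjoint tight sets $A,B$ with $M$ ends each, these are exactly the red ends, and no component of $G-A-B$ contains two ends.

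For this we may assume, by Lemma 5, that the instance is reduced.

*The case $M=1$ is impossible.* Fix five ends of each color. For each red $u$ and blue $x$ among them, choose a dangerous set $X_{ux}$ containing both. It has no other end, and $p(X_{ux})=1$.

Let $X=X_{ux}$ and $X'=X_{ux'}$ with $x\ne x'$. Suppose (4) holds. Then both differences are tight, so they are $\{\hat x\}$ and $\{\hat x'\}$, and all edges leaving $X\cap X'$ go to these two vertices. For a third blue end $x''$, the portions of $X_{ux''}$ inside and outside $X\cap X'$ then contradict Claim 6.

So (3) holds. As $s(X\cup X')\ge2$, the intersection is tight and equals $\{\hat u\}$. Moreover $R(X)+R(X')\le R(\hat u)+\max\{R(X),R(X')\}$, whence $\min\{d(X),d(X')\}\le d(\hat u)$. The same holds with the colors exchanged. Therefore at least 15 of the 25 pairs satisfy
$$d(X_{ux})\le\min\{d(\hat u),d(\hat x)\}.$$

Let $a_{ux}$ and $b_{ux}$ count the edges inside $X_{ux}$ at $\hat u$ and at $\hat x$, respectively. Since $d(X_{ux})\ge d(\hat u)-a_{ux}+d(\hat x)-b_{ux}$, these 15 pairs have $a_{ux}/d(\hat u)+b_{ux}/d(\hat x)\ge1$. For fixed $u$ the sets $X_{ux}-\hat u$ are disjoint, so $\sum_xa_{ux}\le d(\hat u)$. Likewise $\sum_ub_{ux}\le d(\hat x)$. Summing gives $15\le10$, a contradiction.

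*The case $M\ge2$.* Let $\mathcal M=\{X:p(X)=M\}$. For two members $X,X'$, either their intersection and union belong to $\mathcal M$, or both differences do and $\bar d(X,X')=0$. Each member contains at least two ends. Choose disjoint minimal members $A,B$.

Let $X$ be dangerous, with an end in $A$ and an end outside $A$. Then $p(X-A)\le m(X)-1\le p(X)$ and $p(A-X)<M$, so (2) fails for $X$ and $A$. Hence
$$p(X)+M+2d(X,A)\le p(X\cap A)+p(X\cup A)\le m(X\cap A)+M\le p(X)+M.$$
Equality holds throughout, and so
$$X\cap A\text{ is tight},\quad X\cup A\in\mathcal M,\quad m(X-A)=1,\quad d(X,A)=0.\tag{6}$$
The end of $X-A$ is not in $B$, since otherwise $X\cup A$ would cut $B$ into two proper subsets, one of which is in $\mathcal M$. Thus all pairs between $A$ and $B$ are admissible. Consequently the ends in $A\cup B$ have one color, say red.

Let $u,u'$ be ends in $A$ and let $x$ be blue. Take dangerous sets $X$ containing $u,x$ and $X'$ containing $u',x$. The members $A\cup X$ and $A\cup X'$ have the same ends. So $A\cup Q\in\mathcal M$, where $Q=(X\cap X')-A$ and $m(Q)=1$. Some edge joins $Q$ to a vertex $y\in A$, for otherwise $p(A\cup Q)\le\max\{p(A)-d(Q),p(Q)\}<M$. By (6), $y$ lies in the tight sets $X\cap A=\{\hat u\}$ and $X'\cap A=\{\hat u'\}$. Thus all ends of $A$ are at one tight vertex $y$. Minimality gives $A=\{y\}$ and $m(y)=M$. Similarly $B=\{z\}$.

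For a blue end $x$, take dangerous sets containing $y,\hat x$ and $z,\hat x$. By (6) both belong to $\mathcal M$, and $x$ is their only common end. So their differences belong to $\mathcal M$ and are tight. The differences are therefore $\{y\}$ and $\{z\}$, and all edges leaving the intersection go to $y$ or $z$. Hence $x$ is the only end in its component of $G-y-z$.

If a red end lay outside $\{y,z\}$, a dangerous set containing it and $x$ would avoid $y$ and $z$, as it has at most $M+1$ ends. This contradicts Claim 6, and (∗) is proved.

*Looseness.* We return to the uncontracted graph. As $A$ and $B$ are tight, every red pair of $F$ joins them. So $p^-(A)=p^-(B)=0$. Also $p^-\le0$ on the subsets of $A$, on the subsets of $B$, and on sets that contain one of $A,B$ and avoid the other.

Let $p^-(X)>0$. After complementing $X$ if necessary, (2) holds for $X$ and $A$ in $G+F^-$, so $p^-(X-A)>0$. Then (1) fails for $X-A$ and $B$. With $X_0=X-A-B$, and $\bar d$ taken in $G+F^-$, we get
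$$0<p^-(X)\le p(X_0)-2\bar d(X,A)-2\bar d(X-A,B).$$
If $X_0$ met two components of $G-A-B$, then its intersection $Q$ with one of them would give $p(X_0)\le p(Q)-1\le0$. So $X_0$ lies in one component, has exactly one end, and satisfies $p(X_0)=1$. Both $\bar d$-terms therefore vanish. The second shows that $X$ contains no end of $B$. The first then shows that it contains no end of $A$. ∎

**Lemma 9.** *Let $I$ be reduced, and let $F$ be blue-loose with at least four exposed blue ends. Let $x$ be one of them and let $ab$ be a red pair of $F$. If neither $ax$ nor $bx$ is admissible, then $\hat a$ and $\hat b$ are distinct tight vertices, and $ux$ is admissible for every end $u\ne x$ located elsewhere.*

*Proof.* Take maximal dangerous sets $X_a$ containing $a,x$ and $X_b$ containing $b,x$. As $ab$ is admissible, $X_a$ does not contain $b$ and $X_b$ does not contain $a$.

Suppose (3) holds. Then $X=X_a\cup X_b$ has $s(X)\le2$, so $X$ is tight in $I+F^-$. Thus $p^-(X)$ equals the number of exposed blue ends in $X$, which is positive. By looseness this number is at least three, contradicting $p^-\le1$.

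So (4) holds. The differences are tight, hence equal to $\{\hat a\}$ and $\{\hat b\}$. The set $K=X_a\cap X_b$ has only the end $x$, and all edges leaving it go to $\hat a$ or $\hat b$.

Suppose a dangerous set $X$ contains $x$ and an end $u\ne x$ with $\hat u\notin\{\hat a,\hat b\}$. By Claim 6, $X$ contains $\hat a$ or $\hat b$, say $\hat a$. Now $X\cap X_a$ has two ends and two vertices. So (3) holds for $X$ and $X_a$, their intersection is not tight, and their union is dangerous. This contradicts the maximality of $X_a$. ∎

## 4. Degree specified version

### 4.1. Necessary conditions

For a vector $\tau$ indexed by objects located at vertices, $\tau(X)$ is the sum of the entries located in $X$.

**Lemma 10.** *Fix a barrier. Suppose $\tau:S\to\{0,\pm1\}$ has support $N$, $\tau(V)=0$, and $\tau(X)\ge p(X)$ whenever $Y\subseteq X\subseteq V-Z$. Then the value of the barrier for $N$ is at most 0.*

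*Proof.* For an ordinary part $C$ put $e(C)=d(C,Z)-d(C,Y)+\tau(C)$. This number is odd if $C$ is odd. Apply the hypothesis to the union of $Y$ and the parts with $e(C)<0$. Apply it also to the complement of the union of $Z$ and the parts with $e(C)>0$. This gives
$$r(y,y')\le d(Y)+\tau(Y)+\sum_{e(C)<0}e(C),\qquad r(z,z')\le d(Z)-\tau(Z)-\sum_{e(C)>0}e(C).$$
Adding these, we see that the value is at most 1. It is even, because $|N|$ is even. ∎

**Claim 11.** *Splitting off a pair affects the value of a barrier as follows.*

1. *A mixed pair changes it by $\pm1$, and by $-1$ if the blue end lies in an odd part.*
2. *A blue pair lowers it by at most 2, with equality only if both ends lie in odd parts.*
3. *A red pair, or any new edge, lowers it by 0 or 2. Two parallel ones lower it by 4 only if they join $Y$ to $Z$.*

*Proof.* Let the pair $uv$ have $j$ blue ends. There are four possible positions.

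* If both ends are in $Y$, or both in $Z$, the change is $j$.
* If one is in $Y$ and the other in $Z$, the change is $j-2$.
* If $u$ is in $Y\cup Z$ and $v$ is in a part, then that part changes parity exactly when $v$ is red. The terms other than $q$ lose 1 exactly when $u$ is red.
* If both ends are in parts, only $q$ changes. The parts merge if they are distinct, and the new parity is $j$ plus the old parities.

The assertions can be read off from this list. ∎

**Lemma 12.** *Suppose $G+J$ meets $r$, and let $N$ be a set of ends of the edges in $J$. If $\mu$ edges of $J$ have exactly one end in $N$, then $\operatorname{val}(N)\le2|J|-\mu$.*

*In particular $\operatorname{val}(N)\le c(F)$ for every complete splitting $F$. If a barrier has value $c(F)$, then all exposed blue ends of $F$ lie in its odd parts, and any two parallel red pairs of $F$ join $Y$ to $Z$.*

*Proof.* Color the other ends red and split off the edges one by one. By Claim 11, each lowers the value by at most its cost. The final value is at most 0, by Lemma 10 with $\tau=0$. If the initial value is $c(F)$, then every pair lowers it by its full cost, in whichever order we proceed. ∎

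**Lemma 13.** *Let $F$ be blue-loose, with at least one red and one blue pair.*

1. *Remove $j$ blue pairs and $2j$ red pairs. Join the two ends of each removed red pair by a path of length two, using each removed blue end once as a middle point. The resulting graph meets $r$. Hence $\operatorname{val}(\bar N)\le c(F)-2j$.*
2. *One can meet $r$ by adding to $G$ a set of $\max\{|\bar N|,(|N|+c(F))/2\}$ edges, each joining the vertex of a red end to that of a blue end.*

*Proof.* Replacing an edge of $G+F^-$ by a path decreases no cut. By looseness, it then suffices that every exposed blue end be joined to another exposed end. This and Lemma 12 give part 1.

For part 2, let $F$ have $\mu$ mixed, $k$ red, and $k'$ blue pairs. Route all red pairs through exposed blue ends, using as many different ones as possible. Join each remaining exposed blue end to an exposed red end. This takes $\mu+2k+\max\{0,2k'-k\}$ edges, which is the stated number. ∎

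### 4.2. Exposed ends and barriers

We need the following facts. For the second, which is the matroid property of path packings, see [12, Chapter 73].

**Theorem 14** (Mader [11], Lovász [9]). *Let $\nu$ be the maximum number of edge-disjoint paths joining distinct terminals of a graph.*

1. *$2\nu$ is the minimum of $\sum_td(X_t)-o$. Here the $X_t$ are disjoint sets, one containing each terminal $t$, and $o$ counts the components of odd degree left after deleting them.*
2. *For every family of such paths there is a maximum family in which each terminal is an endpoint at least as often.*
3. *$\nu$ can be computed in polynomial time.*

**Lemma 15.** *The largest value $v$ of a barrier of a given type can be computed in polynomial time. If $F$ is complete and $c(F)\le v+2$, then with at most two exceptions, each exposed blue end of $F$ lies in an odd part of every barrier of this type and value $v$.*

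*Proof.* For kind 2 identify $z'$ with $y'$, and for kind 3 identify $z'$ with $y$. In both cases put more than $2|E|+2|S|$ additional blue ends at $y'$, their number having the parity of $r(y,y')+r(z,z')$. Let $N^*$ be the set of all blue ends, and attach a leaf for each of them. The terminals are $y$, $z$, and the leaves.

In Theorem 14.1 we may take $X_t=\{t\}$ for each leaf $t$. Indeed, shrinking $X_t$ saves $d(X_t)-1$ and destroys at most $d(X_t)$ odd components, and the minimized expression is always even. The additional ends keep $y'$ outside $X_y\cup X_z$ for kinds 2 and 3. Hence
$$v=r(y,y')+r(z,z')+|N^*|-2\nu.\tag{7}$$

Let $F$ have $k$ exposed blue ends. After its blue pairs are split off, Lemma 12 bounds all values by $v+2-k$. So by (7) there are at least $\nu-1$ edge-disjoint paths when the $k$ corresponding leaves are replaced by the blue pairs.

Suppose these paths use $j$ blue pairs. Cutting at these pairs, we obtain at least $\nu-1+j$ paths in the original auxiliary graph, and they use $2j$ of the $k$ leaves. Thus $j\le1$. If $j=1$, the family is maximum. If $j=0$, apply Theorem 14.2. In both cases some maximum family uses at most two of the $k$ leaves.

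If the leaf of $x$ is unused, then by (7) removing $x$ from $N$ lowers $v$. By Observation 4, $x$ lies in an odd part of every barrier of this type and value $v$. ∎

The next lemma draws an exchange property from the inequality $c\le\ell$. It will be used both in the inductive proof of that inequality and afterwards.

**Lemma 16.** *Let $F$ be a complete splitting, and let $L\ge\max\{\operatorname{val}(N),h(N)+20\}$ have the parity of $|N|$. Suppose that for every set $F_0$ of mixed pairs of $F$, the instance $I+F_0$ satisfies $c\le\ell$ and $\operatorname{val}(\bar N)\le L-|F_0|$. Then there is a complete splitting of cost at most $L$ whose exposed blue ends are all exposed in $F$.*

*Proof.* Choose $F_0$ maximal such that $\operatorname{val}(N)\le L-|F_0|$ in $I+F_0$. Then $I+F_0$ has a complete splitting $F_1$ of cost at most $L-|F_0|$.

Suppose an exposed blue end $x$ of $F_1$ belongs to a mixed pair $ux$ of $F$. By Lemma 12 and Claim 11, splitting off $ux$ lowers the value of every barrier of value $L-|F_0|$. All other values are smaller by at least 2 and rise by at most 1. This contradicts the maximality of $F_0$. So $F_0\cup F_1$ is as required. ∎

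### 4.3. Two tight vertices

In this subsection $y,z$ are tight vertices and $F$ is a blue-loose splitting. We assume that at least eight red pairs of $F$ join $y$ to $z$, and that at most three pairs of $F^-$ lie inside $W=V-\{y,z\}$.

Let $U$ be the set of exposed blue ends, and let $n(X)$ count the ends in $X$ that are not in $U$. A *$yz$-set* contains $y$ but not $z$. By looseness, $p^-\le0$ on $yz$-sets. As $y$ and $z$ are tight, it follows that all ends of $U$ lie in $W$. Moreover
$$p(X)\le n(X)+1\ \text{ for }X\subseteq W,\qquad m(y)+m(z)\ge n(W)+10.\tag{8}$$
The first inequality comes from $p^-\le1$. The second holds because all but at most six of the ends counted by $n(W)$ have their partners at $y$ or $z$.

A *pattern* is an integer vector $\sigma$ indexed by $S\cup V$, each vertex being located at itself, such that

* $\sigma(V)=0$;
* $\sigma$ is $1$ on the ends at $y$, $-1$ on the ends at $z$, and in $\{0,\pm1\}$ on the other ends;
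* the entries indexed by $U\cup V$ have absolute values summing to at most 4.

Its *offset* is the vector of entries indexed by vertices. It is *feasible* for a graph $G'$ on $V$ if $\sigma(X)\ge R(X)-d_{G'}(X)$ for all $yz$-sets $X$.

The splitting $F$ gives a pattern $\sigma_F$. An end in $W$ gets $-1$ if its partner is at $y$, and $1$ if its partner is at $z$. The remaining free entries are 0. For a $yz$-set $X$, the number $\sigma_F(X)$ counts the pairs that meet $\{y,z\}$ and leave $X$. So $\sigma_F$ is feasible for $G$ together with the pairs of $F^-$ inside $W$.

**Lemma 17.** *Let $G'$ contain all edges of $G$ except possibly one, and let $\sigma$ be a pattern feasible for $G'$.*

1. *Let $tt'$ be an edge of $G'$ inside $W$, and let $\omega,\omega'$ be indices located at $t,t'$. For some $\varphi\in\{0,\pm1\}$, the vector $\sigma+\varphi(\chi_\omega-\chi_{\omega'})$ satisfies the feasibility inequalities of $G'-tt'$.*
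2. *Let $\sigma'$ be another pattern feasible for $G'$, such that all integer vectors of sum zero lying coordinatewise between $\sigma$ and $\sigma'$ are patterns. Let $\Omega$ be a set of indices containing all those where $\sigma-\sigma'$ is odd. Let $\omega\in\Omega$ with $\sigma_\omega\ne\sigma'_\omega$. Then there is a feasible pattern between $\sigma$ and $\sigma'$ that has the parities of $\sigma$ outside $\Omega$, and arises on $\Omega$ from $\sigma$ by exactly two unit steps toward $\sigma'$, one of them at $\omega$.*

*Proof.* Put $e(X)=\sigma(X)-R(X)+d_{G'}(X)$. For $yz$-sets $X,X'$, (8) gives
$$\sigma(X)+\sigma(X')=\sigma(X\cap X')-\sigma(V-(X\cup X'))\ge n(X\triangle X')+6.$$
If (2) holds in $G'$, then its right-hand side is at most $n(X\triangle X')+4$, so $e(X)+e(X')\ge2$. Otherwise (1) gives
$$e(X)+e(X')\ge e(X\cap X')+e(X\cup X')+2d_{G'}(X,X').$$
In particular, the $yz$-sets with $e=0$ are closed under intersection and union.

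For part 1, take $\varphi=0$ if no set with $e=0$ separates $t$ from $t'$. Otherwise such a set contains, say, $t$ but not $t'$. Then every $yz$-set containing $t'$ but not $t$ has $e\ge2$, and $\varphi=1$ works.

For part 2, suppose $\sigma_\omega>\sigma'_\omega$. Let $X$ be the smallest set with $e(X)=0$ in which $\omega$ is located, or $X=V$ if there is none. As $\sigma'(X)\ge\sigma(X)$, some index $\omega_1$ located in $X$ has $\sigma_{\omega_1}<\sigma'_{\omega_1}$. Then $\sigma-\chi_\omega+\chi_{\omega_1}$ is feasible. If $\sigma_\omega<\sigma'_\omega$, argue in the same way with the largest set that has $e=0$ and avoids $\omega$.

So a step toward $\sigma'$ at any index can be compensated by such a step at another index. While the last compensating index is outside $\Omega$, the current pattern differs there from $\sigma'$ by an odd number, and we make the next step there. The distance to $\sigma'$ decreases, so eventually the compensating index lies in $\Omega$. ∎

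### 4.4. Splitting off theorem

**Theorem 18.** *Every instance $I$ on a connected graph satisfies*
$$\max\{h(N),\operatorname{val}(N),\operatorname{val}(\bar N)\}\le c(I)\le\max\{h(N)+20,\operatorname{val}(N),\operatorname{val}(\bar N)\}.$$

*Proof.* The lower bound follows from (5) and Lemma 12. For the upper bound, take a counterexample that minimizes $|S|$, then $|V|$, then the number of demands. It has a demand, as otherwise $c(I)=h(N)$.

Add edges to $G$ as long as $I$ remains a counterexample. This process stops: contracting two vertices joined by $r_{\max}$ edges would preserve the splittings and give a smaller counterexample. By Lemma 5 and Observation 4, $I$ is reduced.

Put $L=\ell(I)$. A further edge does not increase $\ell$, by Claim 11. So Claim 7 and parity give $c(I)=L+2$.

Let $F$ be optimal. By (5) it has at least 22 exposed ends of each color. By Lemma 8 we may assume that it is blue-loose. Lemma 13 gives $\operatorname{val}(\bar N)\le L-2$. Let $U$ be the set of exposed blue ends of $F$.

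Let $I'$ arise from $I$ by deleting a demand or adding an edge. Then $\ell(I')\le L$, and $F$ is blue-loose in $I'$. The theorem holds for $I'$ and for all instances with fewer ends. Lemma 13.1 with $j=1$, applied to $F-F_0$, verifies the remaining hypothesis of Lemma 16. Therefore
$$I'\text{ has a complete splitting of cost at most }L\text{ whose exposed blue ends lie in }U.\tag{9}$$

**Claim 19.** *All red ends lie at two tight vertices $y,z$.*

*Proof.* We first find an end $x\in U$ that lies in an odd part of every barrier of value $L$ for $N$.

Suppose there are at least three demands. Fix three, and let $I_1,I_2,I_3$ be obtained by deleting one of them. A barrier uses at most two demands, so it is a barrier of some $I_i$. If $I_i$ has a barrier of value $L$, then the splitting in (9) has cost exactly $L$. It exposes all but two ends of $U$. By Lemma 12, these ends lie in odd parts of all barriers of $I_i$ of value $L$. So at most six ends of $U$ fail.

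Suppose there are at most two demands. Up to exchanging $Y$ and $Z$, there are at most two types of kind 1, four of kind 2, and four of kind 3. By Lemma 15, at most 20 ends of $U$ fail.

As $|U|\ge22$, the end $x$ exists. If $ux$ were admissible for a red end $u$, then Claim 11 would give $\ell(I+ux)\le L-1$, and hence $c(I)\le L$. So no such pair is admissible, and Lemma 9 applies. ∎

We are now in the setting of section 4.3. All ends in $W$ are blue, and $\sigma_F$ is feasible for $G$.

**Claim 20.** *No component of $G[W]$ contains two ends of $U$.*

*Proof.* Feasibility refers to $G$ unless stated otherwise.

(a) *No feasible pattern with zero offset has a support consisting of $S-U$ and two ends of $U$.*

Suppose $\sigma$ is such a pattern. Compared with $\sigma_F$, it has one more end of each sign in $W$. Pair the negative ends of $W$ with red ends at $y$ and the positive ones with red ends at $z$, keeping the mixed pairs of $F$ between $y$ and $z$. This uses up one red pair of $F$. We obtain a set $F'$ of mixed pairs, two more than $F$ has.

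We check that $s\ge0$ in $I+F'$. A subset of $W$ contains no pair. A set $X\supseteq\{y,z\}$ is left by at least $n(V-X)$ pairs and contains an unpaired end, which suffices by (8). For a $yz$-set $X$, or its complement, the pairs leaving the set and the unpaired red ends inside it number $\sigma(X)\ge p(X)$ in total. So $F'$ is a splitting, contradicting the optimality of $F$.

For $x\in U$, an *$x$-pattern* is a pattern whose nonzero ends are $x$ and those of $S-U$. Let $W_x^+$ be the set of vertices $t\in W$ such that some feasible $x$-pattern has offset $\chi_t$. Define $W_x^-$ with the offset $-\chi_t$. The patterns $\sigma_F\pm(\chi_{\hat x}-\chi_x)$ show that $\hat x$ is in both sets. By (a), neither set contains $\hat x'$ for another $x'\in U$.

(b) *Every $t\in W$ lies in some $W_x^-$ and in some $W_{x'}^+$.*

Add the edge $yt$ to $G$ and take the splitting $F'$ given by (9). By Claim 7 it is optimal and has cost $L$. So it exposes all but two ends of $U$. It has at least ten red pairs. They all join $y$ to $z$, since both vertices are still dangerous. The tight set $\{z\}$ shows that $F'$ is not red-loose, so it is blue-loose by Lemma 8.

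Hence $\sigma_{F'}+\chi_y-\chi_t$ is a pattern feasible for $G$. Apply Lemma 17.2 to move it toward $\sigma_F$, with $\Omega=U\cup V$ and $\omega=y$. By (a), the second step is not at $t$. So it cancels one of the two ends of $U$, and $t\in W_x^-$ for the other one. The edge $zt$ gives the second assertion.

(c) *$W_x^+=W_x^-$.*

Let $t\in W_x^+$. By (b), $t\in W_{x'}^-$ for some $x'$, and we may assume $x'\ne x$. Move the $x'$-pattern toward the $x$-pattern, with $\Omega=U\cup V$ and $\omega=x$. By (a), the second step is not at $t$. So it is at $x'$, and $t\in W_x^-$. The other inclusion is symmetric. We write $W_x$ for this set.

(d) *No edge joins $t\in W_x$ to $t'\in W-W_x$.*

Suppose $tt'$ is such an edge, and write offsets as pairs of entries at $(t,t')$. A pattern feasible for $G-tt'$ is feasible for $G$, also after $\pm(1,-1)$ is added to its offset. Since $t'\notin W_x$, no $x$-pattern feasible for $G-tt'$ has offset $\pm(1,0)$ or $\pm(0,1)$.

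Apply Lemma 17.1 to feasible $x$-patterns with offsets $(1,0)$ and $(-1,0)$. We obtain $x$-patterns feasible for $G-tt'$, and their offsets must be $(2,-1)$ and $(-2,1)$. Move the first toward the second by Lemma 17.2, with $\Omega=V$ and $\omega=t$. The new offset is $(0,-1)$ or $(1,0)$, a contradiction.

So $W_x$ contains the whole component of $\hat x$, and the claim follows. ∎

It remains to exhibit a barrier. Assume $R(y)\ge R(z)$, and choose $y',z'$ with $r(y,y')=R(y)$ and $r(z,z')=R(z)$. If $r(y,z)=R(y)$, choose $y'=z$ and $z'=y$. With $Y=\{y\}$ and $Z=\{z\}$ this is a barrier. Since $y$ and $z$ are tight, its value is $|\bar N|+q$.

Let $C$ be an ordinary part containing an end of $U$, and let $d^-$ denote degrees in $G+F^-$. Then
$$d^-(C\cup\{y\})\ge R(C\cup\{y\})\ge R(y)=d^-(y),$$
and the same holds for $z$. All edges leaving $C$ go to $y$ or $z$, so equally many go to each. Thus $d^-(C)=d(C)+m_N(C)-1$ is even, and $C$ is odd.

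Suppose the special part contains two ends of $U$. By Claim 20 it consists of two components $D_1\ni y'$ and $D_2\ni z'$, with one such end each. Degrees in $H=G+F$ then satisfy
$$d_H(y)+d_H(z)=R(y)+R(z)\le d_H(D_1)+d_H(D_2)\le d_H(y)+d_H(z)-22+2,$$
because at least eleven edges join $y$ to $z$. This is absurd.

Hence $q\ge|U|-1$. By (5) the value is at least $c(F)-1>L$, the final contradiction. ∎

## 5. Minimization version

Now the vertices of the connected graph $G$ are red and blue, and both colors occur. A *proper augmentation* is a set $J$ of red–blue edges such that $G+J$ meets $r$. Its minimum size is $OPT$. We assume $OPT>0$.

### 5.1. Extension

Call $m:V\to\mathbb Z_+$ an *extension* if it is minimal subject to $m(X)\ge p(X)$ for all $X$.

**Theorem 21** (Frank [7]; see also [1]). *The extensions are the integer points of a base polyhedron. Their common sum $\kappa$ is the maximum of $\sum_ip(B_i)$ over families of disjoint sets $B_i$. An optimal family, and an extension minimizing any linear function, can be found in polynomial time.*

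Fix an optimal family with all $p(B_i)>0$. Every extension has $m(B_i)=p(B_i)$ and vanishes outside these sets. Consequently, a base exchange between extensions moves one unit inside some $B_i$. So the restrictions of extensions to different sets $B_i$ can be combined freely. Also, the number of units on blue vertices of $B_i$ ranges over an interval $[l_i,u_i]$ of integers.

Contract every $B_i$ and give it $p(B_i)$ ends. Declare $l_i$ of them blue and $p(B_i)-u_i$ of them red. The others may have either color.

If $\kappa$ is odd, we first subdivide an edge leaving $B_1$ by a new vertex $w$ without demands. We give $w$ the color of one of its neighbors, and one end of that color. Identifying $w$ with this neighbor turns a proper augmentation of the new graph into one of $G$. So $OPT$ does not change.

Let $S$ be the resulting set of ends, and let $\mathcal N$ be the family of permitted colorings. Each $N\in\mathcal N$ gives an instance $I_N$. It arises by contracting the tight sets $B_i$ in an instance where every end has the color of its vertex. For $N\in\mathcal N$, values are taken in $I_N$.

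### 5.2. Lower bound

Define
$$\Psi(N)=\max\Big\{h(N),\ \frac{|N|+\operatorname{val}(N)}2,\ \frac{|\bar N|+\operatorname{val}(\bar N)}2\Big\},\qquad\Phi=\min_{N\in\mathcal N}\Psi(N).$$

**Lemma 22.** $\Phi\le OPT+1$.

*Proof.* Let $J$ be an optimal proper augmentation. If $w$ exists, add one more red–blue edge at $w$. The degree vector of the optimal augmentation dominates an extension. So we may identify $S$ with a set of ends of edges in $J$, and their colors give some $N\in\mathcal N$.

No edge of $J$ has both ends in $N$. Hence $|N|\le|J|$, and Lemma 12 gives $\operatorname{val}(N)\le2|J|-|N|$. The same holds for $\bar N$. ∎

**Lemma 23.** *For every $N\in\mathcal N$ there is a proper augmentation with at most $\ell(I_N)$ edges. If $\ell(I_N)=\operatorname{val}(N)$, there is one with $\max\{|\bar N|,(|N|+\operatorname{val}(N))/2\}$ edges.*

*Proof.* Theorem 18 gives a complete splitting $F$ of cost at most $\ell(I_N)$. By Lemma 5 it is a splitting of the uncontracted instance. Replace each monochromatic edge by a path through a vertex of the other color. This uses $c(F)$ edges in all.

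If $\ell(I_N)=\operatorname{val}(N)$, then $F$ is optimal and has at least 20 exposed ends of each color. By Observation 4 and Lemma 13.1 it is not red-loose in the uncontracted instance. So it is blue-loose there, and Lemma 13.2 applies. ∎

### 5.3. Colorings

We show that a nearly best coloring can be reached by small changes. In any instance, call $N$ *heavy* if
$$\operatorname{val}(N)\ge\max\{\operatorname{val}(\bar N),\ h(N)+24\}.$$
Theorem 18, Lemma 8, and Lemma 13.1 give the following.

**Observation 24.** *If $N$ is heavy, then optimal splittings have cost $\operatorname{val}(N)$, have at least twelve pairs of each color, and are blue-loose. Moreover $\operatorname{val}(\bar N)\le\operatorname{val}(N)-12$. Hence every $N'$ with $|N\triangle N'|\le3$ has $\operatorname{val}(\bar N')<\operatorname{val}(N')$, and $N'$ is heavy provided that $\operatorname{val}(N')\ge h(N')+24$.*

**Lemma 25.** *Let $N$ be heavy and let $O$ be a set of three ends. If flipping any one end of $O$ raises $\operatorname{val}(N)$, then flipping all three does not lower it.*

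*Proof.* Take a counterexample minimizing $|S|$, then $|V|$. Put $v=\operatorname{val}(N)$ and $N'=N\triangle O$. The single flips have value $v+1$, so $\operatorname{val}(N')=v-1\ge h(N')+20$. Thus optimal splittings for $N'$ have cost $v-1$, have at least ten pairs of each color, and are blue-loose.

The instance is reduced. Indeed, contracting a tight set preserves all costs and raises no value. By Theorem 18 it then preserves the values of $N$ and of the three single flips.

Let $F$ be optimal for $N$, and let $U$ be its set of exposed blue ends. Flipping an exposed end lowers the cost of $F$, so no end of $O$ is exposed.

We apply Lemma 16 to $F$ under the coloring $N'$, with $L=v-1$. Under $N'$ the cost of $F$ is at most $v+3$. The rerouting of Lemma 13.1 with $j=2$ involves no end of $O$. By Lemma 12 it yields $\operatorname{val}(\bar N')\le v-1-|F_0|$ in $I+F_0$, as required.

We obtain an optimal splitting $F'$ for $N'$. By (5) it exposes all but at most four ends of $U$. No end of $O$ is exposed in $F'$, since otherwise a double flip of $N$ would have value at most $v-2$.

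Let $x\in U$ be exposed in $F'$. Suppose $ax$ is admissible for a red end $a\notin O$. By Lemma 12 and Claim 11, splitting it off lowers both $\operatorname{val}(N)$ and $\operatorname{val}(N')$ by 1. It lowers the values of the single flips by at most 1, and $N$ stays heavy. This gives a smaller counterexample.

So, by Lemma 9, all red ends outside $O$ lie at two tight vertices $y,z$. Hence section 4.3 applies both to $F$ under $N$ and to $F'$ under $N'$.

Start with $\sigma_F$ and remove the pairs of $F^-$ inside $W$ by Lemma 17.1, using their own ends as indices. We get a pattern $\sigma$ that is feasible for $G$, has zero offset, and vanishes on $U$. Each mixed pair has both or neither of its ends in the support, so $|\operatorname{supp}\sigma\triangle N|\le v$. In the same way $F'$ gives $\sigma'$ with $|\operatorname{supp}\sigma'\triangle N'|\le v-1$. At most four ends of $U$ are in the support of $\sigma'$. So all integer vectors of sum zero between $\sigma$ and $\sigma'$ are patterns with respect to $F$.

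For $o\in O$, take a barrier of value $v+1$ for $N\triangle\{o\}$. It has value $v$ for $N$. By Lemma 12, one of $y,z$ lies in $Y$ and the other in $Z$. Let $\tau$ be any feasible pattern with zero offset. Lemma 10, applied to $\tau$ or $-\tau$, and Observation 4 give
$$|\operatorname{supp}\tau\triangle N\triangle\{o\}|\ge v+1\qquad(o\in O).\tag{10}$$

Among the feasible patterns between $\sigma$ and $\sigma'$ with $|\operatorname{supp}\tau\triangle N|\le v$, choose $\tau$ closest to $\sigma'$. By (10), $\operatorname{supp}\tau\triangle N$ has exactly $v$ elements and avoids $O$. One of these elements, $\omega$, is not in $\operatorname{supp}\sigma'\triangle N'$. So $\tau-\sigma'$ is odd at $\omega$.

Apply Lemma 17.2, with $\Omega$ the set of indices where $\tau-\sigma'$ is odd. The support changes at $\omega$ and at one other end, so its distance from $N$ does not grow. This contradicts the choice of $\tau$. ∎

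Put $f(N)=\operatorname{val}(N)-|\bar N|$ and $g(N)=\operatorname{val}(N)-|N|$. Adding an end to $N$ raises $f$ by 0 or 2 and lowers $g$ by 0 or 2. Also $\operatorname{val}-h=\min\{f,g\}$.

**Lemma 26.** *Let $N$ be heavy with $\operatorname{val}(N)\ge h(N)+26$, and let $N^*$ be any coloring. If $f(N)>f(N^*)$, then we can remove from $N$ either one end of $N-N^*$ so that $\operatorname{val}$ drops, or two such ends so that it stays the same. If $g(N)>g(N^*)$, the same holds for adding ends of $N^*-N$.*

*Proof.* In the first case $f(N\cap N^*)<f(N)$. Choose a maximal $N'$ between $N\cap N^*$ and $N$ with $f(N')<f(N)$. Then $f(N')=f(N)-2$. All colorings between $N'$ and $N$ have $f,g\ge24$. Passing through them one flip at a time, we see from Observation 24 that $N'$ is heavy.

By maximality, adding any $j\ge1$ ends of $N-N'$ to $N'$ changes $\operatorname{val}$ by $2-j$. Lemma 25 therefore gives $|N-N'|\le2$, and the assertion follows.

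In the second case, argue in the same way with a minimal $N'$ between $N$ and $N\cup N^*$ such that $g(N')<g(N)$. ∎

**Lemma 27.** *Let $N^*\in\mathcal N$, and let $\mathcal N^*$ consist of the colorings $N\in\mathcal N$ with $|N^*|-2\le|N|\le|N^*|+1$. Let $N\in\mathcal N^*$ be heavy, with $\operatorname{val}(N)\ge h(N^*)+30$ and $\operatorname{val}(N)>\operatorname{val}(N^*)$. Then some $N'\in\mathcal N^*$ with $|N\triangle N'|\le3$ has $\operatorname{val}(N')<\operatorname{val}(N)$.*

*Proof.* Call a coloring *stable* if no single flip within $\mathcal N$ lowers its value. Suppose $N$ is stable. Among the stable heavy members of $\mathcal N^*$ with the same value, choose $N_1$ closest to $N^*$.

If $|N_1|\ge|N^*|$, then $f(N_1)>f(N^*)$. Otherwise $g(N_1)>g(N^*)$. By stability, Lemma 26 flips two ends. This gives a heavy $N_2\in\mathcal N^*$ that has the same value and is closer to $N^*$. Flipping back one of the two ends raises the value, as $N_1$ is stable. Flipping a third end within $\mathcal N$ does not lower it, by Lemma 25 applied to $N_1$. So $N_2$ is stable, a contradiction.

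Hence one flip gives a heavy coloring of value $\operatorname{val}(N)-1\ge\operatorname{val}(N^*)$. If it is not in $\mathcal N^*$, its size is $|N^*|+2$ or $|N^*|-3$, and its value exceeds its $h$ by at least 26. Lemma 26 then returns it to $\mathcal N^*$ with at most two flips, without raising the value. ∎

### 5.4. Main theorem

**Theorem 28.** *Let $G$ be a connected graph whose vertices are partitioned into two nonempty classes, and let $r$ be an arbitrary local requirement. Then*
$$\Phi-1\le OPT\le\Phi+20.$$
*A proper augmentation with at most $OPT+30$ edges can be found in time polynomial in $|V|+|E|+r_{\max}$.*

*Proof.* The first inequality is Lemma 22. For the second, let $N^*$ attain $\Phi$ and apply Lemma 23, exchanging the colors if $\ell(I_{N^*})=\operatorname{val}(\bar N^*)$.

The algorithm tries every possible size of $N^*$ and keeps the best augmentation found. So assume that $|N^*|$ is known. This determines $h(N^*)$ and $\mathcal N^*$.

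Start with any $N\in\mathcal N$ of that size. Exchange the names of the colors, if necessary, so that $\operatorname{val}(\bar N)\le\operatorname{val}(N)$. While $\operatorname{val}(N)\ge h(N^*)+30$, look for a coloring in $\mathcal N^*$ of smaller value within three flips, and move to it. Stop if there is none. Each move starts at a heavy coloring, so $\operatorname{val}(\bar N)\le\operatorname{val}(N)$ is maintained by Observation 24.

If finally $\operatorname{val}(N)\le h(N^*)+29$, then $\ell(I_N)\le h(N^*)+29\le OPT+30$, and the first part of Lemma 23 applies.

Otherwise $N$ is heavy, and $\operatorname{val}(N)\le\operatorname{val}(N^*)$ by Lemma 27. The second part of Lemma 23 then uses at most $\Psi(N^*)+2\le OPT+3$ edges.

The running time is discussed in section 7. ∎

## 6. Applications

### 6.1. The gap of the subpartition bounds

Consider $K_{2,2k}$ with the requirements of the introduction. Here $p(y)=p(z)=k$ and $p(x_i)=1$. Adding $k$ edges $yz$ and a perfect matching on the blue vertices meets $r$, and $\alpha=\beta=2k$.

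Any proper augmentation $J$ has an end at each $x_i$. Let $N$ consist of one such end for each $i$. The barrier with $Y=\{y\}$ and $Z=\{z\}$ has value $6k-4k+2k=4k$. Lemma 12 gives $4k\le2|J|-2k$. Together with Lemma 13.2 this shows $OPT=3k$.

For $k=1$ this is the four-cycle that underlies the exceptional configuration of [2]. With local requirements it is the first member of an infinite family with unbounded additive gap.

### 6.2. Preserving bipartiteness, and two forbidden sets

If $G$ is connected and bipartite, Theorem 28 meets arbitrary local requirements while keeping the graph bipartite, with at most 30 edges more than necessary.

More generally, let $G$ be connected, and forbid new edges only inside two disjoint proper subsets $P_1,P_2$ of $V$. Color $P_1$ red and $P_2$ blue. Give every other vertex either color, and attach to it a twin of the opposite color by $r_{\max}$ parallel edges. No deficient cut separates two twins. So the new problem has the same optimum, and the guarantee of Theorem 28 carries over.

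## 7. Algorithm and complexity

We have $|S|\le|V|r_{\max}+1$. Each of the following tasks takes time polynomial in $|V|+|E|+r_{\max}$.

**Admissibility.** The condition $s\ge0$ says that $r$ is met after all ends are joined to a new vertex. This is tested by maximum flows. Hence the completion in Theorem 1 can be found greedily.

**Barriers.** There are $O(|V|^4)$ types. So Lemma 15 computes $\operatorname{val}(N)$, $\operatorname{val}(\bar N)$, and $\ell(I)$.

**Splitting off.** If $|S|\le\ell(I)$, any complete splitting has cost at most $\ell(I)$. Otherwise, by Theorem 18, an optimal splitting contains a mixed pair $uv$. By Lemma 12 this pair satisfies $\ell(I+uv)\le\ell(I)-1$. We find an admissible mixed pair with this property by trying all pairs, split it off, and repeat. The result has cost at most $\ell(I)$.

**Extensions.** Theorem 21 gives the sets $B_i$ and extensions with the fewest and the most blue units. These determine all $l_i$ and $u_i$. Base exchanges between the two extensions realize any coloring in $\mathcal N$.

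**Colorings.** There are at most $|S|+1$ sizes to try. For each size the search makes at most $|S|$ moves, since the value decreases and stays between 0 and $|S|$. Each move examines $O(|S|^3)$ colorings.

## 8. Conclusion

For connected graphs with a bipartition constraint, local edge-connectivity augmentation is governed, up to an absolute constant, by subpartitions and parity barriers. This yields a red–blue splitting off theorem and an algorithm with constant additive error.

Two questions remain open. The first is whether the term 20 in Theorem 18 can be dropped. It comes from the counting in Claim 19, and we know of no instance that needs it. The second is whether a constant additive error can be achieved for partitions with more than two nonsingleton classes.
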